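# The exponent of the swap neighborhood for the $(r|p)$-centroid problem is quadratic in the dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Competitive facility location; Leader–follower; Discrete Voronoi game; Finite dominating set; Lower bounds

## Abstract

In the $(r|X_{p-1}+1)$-centroid problem, a leader who owns $p-1$ facilities opens one more, and a follower replies with $r$ facilities. Davydov, Kochetov and Carrizosa reduced the planar problem with $n$ clients to $O(n^6)$ candidate points. We show that in Euclidean space of any fixed dimension $d\ge2$ the exact exponent is $d(d+1)$. A set of $O(n^{d(d+1)})$ candidates, independent of the demands, always suffices. Already for $r=1$ and $p=3$, this order is necessary, and the set of optimal positions can have $\Omega(n^{d(d+1)})$ connected components. For $r=1$ and fixed $p$ we solve the problem in $O(n^{d(d+1)}\log n)$ arithmetic operations. Under the Strong Exponential Time Hypothesis, this exponent is optimal for $p\ge3$, and the exponent is at least $d^2-1$ for $p=2$.

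## 1. Introduction

We study a location game in which two players compete for $n$ clients in Euclidean space. The leader places $p$ facilities, the follower then places $r$, and every client goes to a nearest facility, with ties resolved for the leader. The leader's task is the $(r|p)$-centroid problem of Hakimi [10]. In computational geometry it is called the one-round discrete Voronoi game. Dimensions above two arise when the coordinates describe product attributes or political issues.

De Berg, Kisfaludi-Bak and Mehr [3] showed that the game is $\Sigma_2^P$-hard for $d\ge2$, and that algebraic methods solve it in polynomial time for fixed $d$, $p$ and $r$. The planar case $p=r=1$ was solved by Drezner [8]. With unit demands, the case $p=r=1$ asks for a point of maximum Tukey depth. Such points form a convex set, and one of them can be found in $O(n^{d-1}+n\log n)$ expected time [6].

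Davydov, Kochetov and Carrizosa [7] proposed a local search in which one leader facility is moved while the others stay fixed. They call the search for the best move the $(r|X_{p-1}+1)$-centroid problem. Using Helly's theorem, they reduce it in the plane to the $O(n^6)$ intersection points of $O(n^3)$ curves. They observe many peaks in the objective function and suggest that some families of candidates can be reduced. For $r=1$ in the plane, Banik, Bhattacharya, Das and Mukherjee [1] give an $O(n^8)$ algorithm, which also allows existing follower facilities. The follower's own problem for $r=1$ is 3SUM-hard [5]. We know of no lower bound close to the upper bounds in [1,7].

Here we show that the count suggested by Helly's theorem is exact in every fixed dimension $d\ge2$. Sets of $d+1$ clients define $O(n^{d+1})$ surfaces, and $d$ surfaces define a candidate. For $r=1$ and $p=3$, the resulting order $n^{d(d+1)}$ is attained both by the number of peaks and by the size of the smallest demand-independent candidate set. These statements are unconditional.

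For $r=1$ we also give an algorithm with this exponent. In the plane it replaces $O(n^8)$ by $O(n^6\log n)$. The table shows the exponent of the running time for $r=1$ and unit demands, where clients may share a location. Its lower bounds assume the Strong Exponential Time Hypothesis (SETH).

| Existing leader facilities | Exponent of $n$ |
|---|---|
| none | at most $d-1$ (randomized, [6]) |
| one | between $d^2-1$ and $d^2+d$ |
| two, or any larger fixed number | exactly $d^2+d$ |

Thus, under SETH, one existing facility changes the exponent from linear to quadratic in $d$, although the leader still chooses only $d$ coordinates.

All the lower bounds come from one construction, in which $O(M)$ clients make the leader avoid about $M^{d+1}$ equally spaced parallel slabs. Representing sums by geometric incidences is familiar from Gajentaan and Overmars [9]. The encoding of truth assignments by residues goes back to Stockmeyer and Meyer [12].

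Section 2 fixes the notation. Section 3 describes the follower's options, and Section 4 derives the upper bounds. Section 5 contains the construction. Sections 6 and 7 apply it to the landscape and to the running time, and Section 8 concludes.

## 2. Mathematical model

The dimension $d\ge2$ is fixed, and constants may depend on it. Client $j$ has a location $z_j\in\mathbb R^d$ and a demand $w_j>0$. Locations may coincide, so an integer demand can be replaced by that many unit clients.

Let $X$ be the set of $p-1\ge1$ existing facilities and put $R_j=\operatorname{dist}(z_j,X)$. If the leader adds a facility at $x$, a point $y$ *captures* client $j$ when
$$|y-z_j|<\min\{R_j,|x-z_j|\}.$$
These points $y$ form the *ball* of the client. Let $F(x)$ be the largest demand captured by $r$ points. The *subproblem* is to find the minimum of $F$ and a point attaining it.

Capture is defined by strict inequalities, so every set $\{F\le t\}$ is closed. A *peak* of the leader's market share is a connected component of some set $\{F\le t\}$ on which $F$ equals $t$. Distinct peaks are disjoint, and each component of the optimal set is a peak. For given $X$, $r$ and client locations, a *candidate set* is a set that contains an optimal position for every choice of demands. The points constructed in [7] are of this kind.

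Call a set *simple* if it is defined by a first-order formula over the reals of bounded size, with a bounded number of input numbers as parameters. We use the following standard facts [2,4].

- A simple set has a quantifier-free description by a bounded number of polynomials of bounded degree.
- It has $O(1)$ connected components, and they are simple. If its dimension is at most one, it splits into $O(1)$ points and arcs, each arc parametrized by one coordinate. These objects, and a point in each, can be computed with $O(1)$ arithmetic operations and comparisons.
- A nonempty semialgebraic set $A$ has finitely many components and satisfies $\dim(\overline A\setminus A)<\dim A$.

## 3. The follower problem

We describe the follower's options for all positions $x$ at once, without assuming general position.

**Theorem 1 (Helly).** *If a finite family of convex sets in $\mathbb R^d$ has empty intersection, then so does a subfamily of at most $d+1$ sets.*

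**Lemma 1.** *There are simple sets $Z_{I,j}$, indexed by a client $j$ and a nonempty set $I$ of at most $d$ clients, and independent of $r$ and the demands, such that*
$$F(x)=\max_{I_1,\dots,I_r}\ \sum\bigl(w_j\mid x\in Z_{I_1,j}\cup\dots\cup Z_{I_r,j}\bigr).\tag{1}$$

**Proof.** A nonempty intersection of finitely many closed balls has a unique *lowest* point, that is, a point minimizing the first coordinate. Apply Theorem 1 to the balls and the open halfspace below this point. It shows that the point is also the lowest point of the intersection of at most $d$ of the balls.

For $\varepsilon>0$, let $y_I(x,\varepsilon)$ be the lowest point, if there is one, satisfying
$$|y-z_i|^2+\varepsilon\le\min\{R_i^2,|x-z_i|^2\}\qquad(i\in I).$$
Put $x\in Z_{I,j}$ if, for all sufficiently small $\varepsilon$, this point exists and captures $j$. The set $Z_{I,j}$ is simple. For fixed $I$ and $x$, a single point captures all $j$ with $x\in Z_{I,j}$.

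Conversely, suppose that a point captures a nonempty set $S$ of clients. For every small $\varepsilon$ the shrunken balls of $S$ intersect, so some $y_I(x,\varepsilon)$ captures $S$. For each $I$, the values of $\varepsilon$ with this property form a semialgebraic set. One of these finitely many sets accumulates at zero and therefore contains an interval $(0,\varepsilon_0)$. For that $I$ we have $x\in Z_{I,j}$ for all $j\in S$. □

## 4. Subproblem for a facility of the leader

**Theorem 2.** *There is a set of $O(n^{d(d+1)})$ points, independent of $r$ and the demands, that meets every peak. In particular, it is a candidate set and there are $O(n^{d(d+1)})$ peaks. For $r=1$, the subproblem can be solved with $O(np+n^{d(d+1)}\log n)$ arithmetic operations and comparisons.*

**Proof.** Let $s=O(n^{d+1})$ be the number of sets $Z_{I,j}$. Put $\mathcal C_0=\{\mathbb R^d\}$. To obtain $\mathcal C_{k+1}$, take every $C\in\mathcal C_k$ and every $Z_{I,j}$, and collect the components of the boundary of $C\cap Z_{I,j}$ relative to $C$. By the facts in Section 2, for $k\le d$ the family $\mathcal C_k$ consists of $O(s^k)$ connected simple sets of dimension at most $d-k$.

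Let $V$ be a component of a set $\{F\le t\}$. We claim that if $V$ meets $C\in\mathcal C_k$, then $V$ contains $C$ or meets a member of $\mathcal C_{k+1}$.

Suppose that $C\not\subseteq V$. Since $V$ is closed and $C$ is connected, some $x\in V\cap C$ is a limit of points of $C\setminus V$. The other components of $\{F\le t\}$ are closed and finite in number, so $F>t$ at those points near $x$. By (1), membership in some $Z_{I,j}$ is not locally constant on $C$ at $x$. This proves the claim.

The members of $\mathcal C_d$ are points. Hence $V$ contains a member of $\mathcal C_0\cup\dots\cup\mathcal C_d$. Choosing one point in each member proves the first assertion.

Now let $r=1$, and compute the numbers $R_j^2$ in $O(np)$ operations. By the claim, the optimal set contains a member of $\mathcal C_0\cup\dots\cup\mathcal C_{d-2}$ or meets a member of $\mathcal C_{d-1}$. For each member of the first kind, evaluate (1) at one point in $O(s)$ operations.

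Split each member of $\mathcal C_{d-1}$ into points and arcs, and evaluate the points directly. Each $Z_{I,j}$ meets an arc in $O(1)$ points and intervals. Sort their endpoints and sweep along the arc, visiting every endpoint and every interval between consecutive endpoints. Keep the sums $\sum(w_j\mid x\in Z_{I,j})$, one for each $I$, in a priority queue. A change of membership alters one sum, so an arc costs $O(s\log s)$. The total is $O(s^d\log s)$. □

If the follower already owns facilities, as in [1], add to $Z_{I,j}$ the positions $x$ for which one of them captures $j$. The same algorithm then applies.

## 5. Instances with a periodic landscape

In this section $r=1$ and $p\in\{2,3\}$. For $p=3$ all coordinates are *active*. For $p=2$ all but the first are active. Let $q\in\{d,d-1\}$ be the number of active coordinates. Write $e_1,\dots,e_d$ for the standard basis and $\|t\|$ for the distance from $t$ to the nearest integer. Put
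$$\Delta=\{\xi\in\mathbb R^d\mid \xi\ge0,\ \xi_1+\dots+\xi_d\le d\}.$$

Fix an integer $M\ge2$ and a rational $\mu>0$. A *test* is a rational triple $(u,\varphi,\omega)$ with $0\le\varphi<1$ and $\mu\le\omega\le1/2$. Here $u$ is a nonzero vector, supported on the active coordinates, with $|u\cdot\xi|\le M^{d+1}-2$ on $\Delta$.

**Theorem 3.** *Given tests $(u_g,\varphi_g,\omega_g)$, $g=1,\dots,m$, there are an instance with integer demands of total $O(m^2M)$, an integer $T$ and a number $\delta>0$ such that:*

1. *$F(x)\ge T$ for $x\notin\delta\Delta$, and $F(\delta\xi)\in\{T-1,T\}$ for $\xi\in\Delta$;*
2. *$F(\delta\xi)=T$ if $\xi\in\Delta$ and $\|u_g\cdot\xi-\varphi_g\|\le\omega_g-\mu$ for some $g$;*
3. *$F(\delta\xi)=T-1$ if $\xi\in\Delta$ and $\|u_g\cdot\xi-\varphi_g\|\ge\omega_g+\mu$ for all $g$.*

*If $m$, $M$, $\mu$ and the entries of the tests have at most $b$ bits each, then the coordinates are rational with $O(b)$ bits, and the construction takes time $M(mb)^{O(1)}$.*

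Each test receives a *site* and $d+2$ rows of $O(M)$ clients. A follower near the site captures an initial part of each row. The lengths of these parts act as base-$M$ digits of $u_g\cdot\xi$. Further clients with large demands keep the follower near a site and the leader in $\delta\Delta$.

The place values of the digits are
$$\kappa_0=0,\qquad\kappa_i=(-M)^{i-1}\quad(1\le i\le d+1).$$
Put
$$\bar\kappa_i=\kappa_i-\kappa_{\min},\qquad\Gamma=\kappa_{\max}-\kappa_{\min},\qquad\gamma=\frac{\mu}{(d+2)\Gamma}.$$
Then $0\le\bar\kappa_i\le\Gamma$ and $\Gamma\ge M^d\ge4$. We first choose the points near which the clients will lie.

**Lemma 2.** *There are a set $X\not\ni0$ of $p-1$ points, distinct sites $v_1,\dots,v_m\notin X\cup\{0\}$, a center $c^*$, and for each $g$ a group of centers $c_0,\dots,c_{d+1},c_+,c_-$ with the following properties. Each center $c$ has a unique nearest point $P(c)$ in $X\cup\{0\}$. Let $B(c)$ be the open ball about $c$ with $P(c)$ on its boundary. Then:*

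*(S1) For $c$ in group $g$, the boundary of $B(c)$ contains $v_g$ and no other site.*

*(S2) In group $g$, the closures of $B(c_+)$ and $B(c_-)$ meet only at $v_g$. Every other site lies in one of these two balls.*

*(S3) $P(c^*)\in X$, and $B(c^*)$ contains all sites.*

*(S4) In group $g$, we have $P(c_0)=P(c_1)=0$ and $P(c_i)\in X$ for $i\ge2$. Moreover, $c_i=v_g+t_i\nu_i$ with $t_i>0$, where $\nu_0,\dots,\nu_{d+1}$ span $\mathbb R^d$ and*
$$\sum_i\nu_i=\sum_i\kappa_i\nu_i=0.$$
*For $\xi\in\Delta$, both $|(c_0/t_0-u_g)\cdot\xi|$ and $|(c_1/t_1+u_g)\cdot\xi|$ are at most $\gamma/2$.*

**Proof.** We will choose a small $\varepsilon>0$ and then a large $R$. Put $f=Re_1$.

For $p=2$, take $X=\{f\}$, $v_g=ge_1$ and $u'_g=u_g$.

For $p=3$, take $X=\{f,-f\}$. Perturb each $u_g$ to $u'_g$, changing $u_g\cdot\xi$ by at most $\gamma/4$ on $\Delta$, so that the pairs $(u'_{g1},u'_{g2})$ have nonzero entries and are pairwise nonproportional. Once the first entry is nonzero, it suffices to try $m+1$ values of the second. Put $v_g=\pm(-u'_{g2},u'_{g1},0,\dots,0)$, with the sign that makes the first coordinate positive. Then $u'_g\cdot v_h\ne0$ for $h\ne g$.

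Fix a group and write $u=u'_g$ and $v=v_g$. In both cases $u\perp v$. We need numbers $\alpha_i,\beta_i$ and vectors $\zeta_i\perp u,v$, for $2\le i\le d+1$, such that
$$\sum_{i\ge2}(\alpha_i,\beta_i,\zeta_i)=(0,2,0),\qquad\sum_{i\ge2}\kappa_i(\alpha_i,\beta_i,\zeta_i)=(1,1,0).\tag{2}$$
For $i\ge4$, take $\alpha_i=1$ and $\beta_i=1/(dM^d)$, and let these $d-2$ vectors $\zeta_i$ be a rational basis of $\{u,v\}^\perp$. Since $\kappa_2\ne\kappa_3$, equations (2) determine the terms with $i=2,3$.

Both $\alpha_2$ and $\alpha_3$ are nonzero. Otherwise all $\alpha_i$ would be integers, and $M$ would divide $\sum\kappa_i\alpha_i=1$. Also $\beta_2+\beta_3\in(1,2]$ and $-M\beta_2+M^2\beta_3\in(0,2)$, which gives $\beta_2,\beta_3>0$. Define
$$\nu_0=u-\varepsilon v,\qquad\nu_1=-u-\varepsilon v,\qquad\nu_i=\alpha_iu+\varepsilon\beta_iv+\varepsilon\zeta_i\quad(i\ge2).$$
These vectors span $\mathbb R^d$, and (2) gives the two identities in (S4).

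Take $t_0=t_1=1/(2\varepsilon)$. Then $c_0,c_1=v/2\pm u/(2\varepsilon)$ are equidistant from $0$ and $v$. For large $R$ their unique nearest point is $0$. Since $c_0/t_0=u+\varepsilon v$ and $c_1/t_1=-u+\varepsilon v$, the inequalities in (S4) hold for small $\varepsilon$.

For the other centers we use the following rule. Suppose that $\nu\cdot v\ge0$, $P\in X$ and $\nu\cdot(P-v)>0$. Put
$$c=v+t\nu,\qquad t=\frac{|P-v|^2}{2\nu\cdot(P-v)}.\tag{3}$$
Then $|c-P|=|c-v|<|c|$. This implies $c\cdot P>0$, so $P$ is also nearer to $c$ than $-P$ is. Hence $P(c)=P$, and $v$ lies on the boundary of $B(c)$.

*Case 1: $p=2$.* For $R>m$ and $i\ge2$ we have $\nu_i\cdot(f-v)>0$, because $\beta_i>0$. Define $c_i$ by (3) with $P=f$. Put $c_-=v/2$ and $c_+=(v+f)/2$. Their balls have diameters $[0,v]$ and $[v,f]$, which proves (S2). Every sphere of the group meets the first axis at $v$ and at one of $0,f$. It has no third point on this axis, which proves (S1).

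*Case 2: $p=3$.* Put $\nu_\pm=\pm u$. As $\varepsilon\to0$, each of $\nu_2,\dots,\nu_{d+1},\nu_+,\nu_-$ tends to a nonzero multiple of $u$. For small $\varepsilon$ it therefore has nonzero inner product with $e_1$ and with every $w=v_h-v$, $h\ne g$. Choose $P=\pm f$ with $\nu\cdot P>0$, and for large $R$ define the corresponding center by (3). Then $t\to\infty$ as $R\to\infty$.

The site $v_h$ lies inside, on or outside the sphere of $c=v+t\nu$ according as $2t\,\nu\cdot w-|w|^2$ is positive, zero or negative. For $c_0$ and $c_1$, this quantity tends to $\pm\infty$ as $\varepsilon\to0$. For the other centers, it has the sign of $\nu\cdot w$ when $R$ is large. This proves (S1). It also proves (S2), since $\nu_+=-\nu_-$.

In both cases, let $\rho$ be half the smallest first coordinate of a site, and put $c^*=(R+\rho)e_1/2$. Its ball has diameter $[\rho e_1,f]$ and contains all sites for large $R$. This proves (S3). □

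We now place the clients. Choose closed balls $U_g$ about the sites, with a common radius $\sigma$ so small that $U_g\subset B(c^*)$ and $U_g$ meets no sphere of another group. There are four kinds of clients.

- One client is placed at $c^*$.
- Group $g$ has two *anchors*, at $c_\pm+\lambda(v_g-P(c_\pm))$. Consider their balls for $x=0$. For small $\lambda>0$, the nearest points are unchanged and both balls contain $v_g$. By (S2) and compactness, their closures intersect only in the interior of $U_g$. Every other $U_h$ lies inside one ball and outside the closure of the other. Fix such a $\lambda$.
- There are $d+1$ *guards*, at the vertices of $\delta\Delta$.
- Each group has *row clients* $(i,j)$ for integers $0\le i\le d+1$ and $-K\le j\le J$, where $J=(d+1)M$ and $K=(d+1)J$.

To place the row clients, fix a group with test $(u,\varphi,\omega)$ and site $v$. Put
$$\tau=2\omega/\Gamma,\qquad\theta_1=\varphi-\omega-\tau\kappa_{\min},\qquad\theta_0=-\tau-\theta_1,$$
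and $\theta_i=0$ for $i\ge2$. Client $(i,j)$ is located at
$$c_i+\delta h_{ij},\qquad h_{ij}=(j+\theta_i)\,t_i\,\frac{P(c_i)-v}{|P(c_i)-v|^2}.$$

Let $x=\delta\xi$ with $\xi\in\Delta$. For small $\delta$, the leader facility nearest to a client derived from a center $c$ is $P(c)$ if $P(c)\in X$, and is $x$ otherwise. All centers and radii of the clients' balls converge as $\delta\to0$, uniformly in $\xi$. The balls of the guards shrink to $0$, which lies outside the closure of $B(c^*)$. Thus the following hold for all small $\delta$.

(A1) A point capturing both anchors of group $g$ lies in $U_g$. It captures $c^*$ and exactly one anchor of each other group. The set of row clients of other groups that it captures depends only on $g$.

(A2) No point captures both a guard and $c^*$.

(A3) The diameter of $\delta\Delta$ is smaller than its distance from $X$.

The next lemma describes the rows of one group.

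**Lemma 3.** *For all small $\delta$ the following holds. Let $x=\delta\xi$ with $\xi\in\Delta$, and let $j_0,\dots,j_{d+1}\in[-K,J]$ be integers. Put*
$$s=u\cdot\xi-\varphi+\omega,\qquad D=-\sum_ij_i,\qquad z=\sum_i\bar\kappa_ij_i.$$

*(a) If some point captures all $d+2$ clients $(i,j_i)$, then $D\ge0$ and $-\mu<s-z<2\omega+D\Gamma+\mu$.*

*(b) If $D\ge0$ and $\mu\le s-z\le2\omega+D\Gamma-\mu$, then some point captures both anchors of the group and all clients $(i,j)$ with $j\le j_i$.*

*(c) Every pair of integers $(z,D)$ with $|z|<M^{d+1}$ and $0\le D\le2M$ arises from some choice of the $j_i$.*

**Proof.** Write $y=v+\delta\eta$ and define
$$\ell_0=\nu_0\cdot\eta-u\cdot\xi-\theta_0,\qquad\ell_1=\nu_1\cdot\eta+u\cdot\xi-\theta_1,\qquad\ell_i=\nu_i\cdot\eta\quad(i\ge2).$$
By (S4),
$$\sum_i\ell_i=\tau,\qquad\sum_i\bar\kappa_i\ell_i=s.\tag{4}$$
The vectors $\nu_i$ span $\mathbb R^d$. Hence, for fixed $\xi$, the map $\eta\mapsto\ell$ is a bijection onto the $d$-dimensional affine space defined by (4). In particular, the set
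$$\mathcal K=\{(\xi,\eta)\mid\xi\in\Delta,\ \ell_i\ge-K\text{ for all }i\}$$
is compact. For small $\delta$, the point $y$ captures both anchors whenever $(\xi,\eta)\in\mathcal K$.

Let $c=c_i+\delta h$ with $h=h_{ij}$. Expanding the squares gives
$$\begin{aligned}
|c-P(c_i)|^2-|c-v|^2&=-2\delta t_i(j+\theta_i),\\
|c-v|^2-|c-y|^2&=2\delta t_i\,\nu_i\cdot\eta+\delta^2(2h\cdot\eta-|\eta|^2),\\
|c-x|^2-|c|^2&=-2\delta\,c_i\cdot\xi+\delta^2(|\xi|^2-2h\cdot\xi).
\end{aligned}$$
Add the first two identities when $i\ge2$, and all three when $i\le1$. We obtain
$$\frac{\operatorname{dist}(c,X\cup\{x\})^2-|c-y|^2}{2\delta t_i}=\ell_i-j+\frac{\delta}{2t_i}\bigl(2h\cdot\eta-|\eta|^2\bigr)+\psi.$$
The term $\psi$ does not depend on $\eta$, and (S4) gives $|\psi|\le3\gamma/4$ for small $\delta$. The expression $2h\cdot\eta-|\eta|^2$ is at most $|h|^2$ for every $\eta$, and it is bounded on $\mathcal K$. Therefore, for small $\delta$,
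$$y\text{ captures }(i,j)\ \Longrightarrow\ \ell_i>j-\gamma,\tag{5}$$
$$(\xi,\eta)\in\mathcal K\text{ and }\ell_i\ge j+\gamma\ \Longrightarrow\ y\text{ captures }(i,j).\tag{6}$$
Implication (5) holds for all $y\in\mathbb R^d$.

(a) Put $\chi_i=\ell_i-j_i$. By (4) and (5), we have $\chi_i>-\gamma$ and $\sum\chi_i=\tau+D$. Since $\tau+(d+2)\gamma=(2\omega+\mu)/\Gamma<1$, the integer $D$ is nonnegative. Moreover,
$$s-z=\sum_i\bar\kappa_i\chi_i>-\mu,\qquad 2\omega+D\Gamma-(s-z)=\sum_i(\Gamma-\bar\kappa_i)\chi_i>-\mu.$$

(b) Consider the vectors $\chi$ with $\chi_i\ge\gamma$ and $\sum\chi_i=\tau+D$. They exist because $(d+2)\gamma\le\tau$. On this set, $\sum\bar\kappa_i\chi_i$ takes every value between
$$\gamma\sum_i\bar\kappa_i\qquad\text{and}\qquad\gamma\sum_i\bar\kappa_i+2\omega+D\Gamma-\mu.$$
As $0\le\gamma\sum\bar\kappa_i\le\mu$, it takes the value $s-z$. For such a $\chi$, the numbers $\ell_i=j_i+\chi_i$ satisfy (4), so they come from a pair $(\xi,\eta)\in\mathcal K$. Now apply (6).

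(c) The base-$M$ digits of $|z|$, with suitable signs, give $z=\sum_{i\ge1}\kappa_ij_i$ with $|j_i|<M$. Put $j_0=-\sum_{i\ge1}j_i$, so that $|j_0|<J$. This realizes $(z,0)$. Then subtract $D$ from the entry with $\bar\kappa_i=0$. That entry has $i\ge2$ and stays above $-3M\ge-K$. □

**Proof of Theorem 3.** Give the row clients unit demands, and let $n_0=O(mM)$ be their total number. Let $o_g$ be the number of row clients of other groups captured in (A1). Give both anchors of group $g$ demand $W_g=2n_0-o_g$. Put
$$W=\sum_gW_g,\qquad W^*=(d+1)(2W+n_0+d+1),$$
$$Q=(d+2)(K+1),\qquad T=W^*+W+2n_0+Q.$$
The client $c^*$ has demand $W^*$, and each guard has demand $H=\lceil T/(d+1)\rceil$. The total demand is $O(m^2M)$.

If $x\notin\delta\Delta$, the projection of $x$ onto $\delta\Delta$ is strictly closer than $x$ to every guard. By (A3) it captures all the guards, so $F(x)\ge T$.

Now let $x=\delta\xi$ with $\xi\in\Delta$, and consider a follower position $y$.

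*Case 1: $y$ captures a guard.* The open halfspace of points closer to $y$ than to $x$ does not contain $x$, so it misses a vertex of $\delta\Delta$. By (A2), the follower gets at most $dH+2W+n_0$. This is less than $T-1$, because $dH<T-T/(d+1)+d$ and $T\ge W^*$.

*Case 2: $y$ captures no guard and at most one anchor of each group.* The follower gets at most $W^*+W+n_0\le T-1$.

*Case 3: $y$ captures both anchors of a group $g$.* Let $C$ be the number of row clients of this group that it captures. By (A1) and (A2), the follower gets exactly
$$W^*+W+W_g+o_g+C=T-Q+C.\tag{7}$$

We first bound $C$ from above. If some row has no captured client, then $C\le(d+1)(K+J+1)=Q-1$. Otherwise let $j_i$ be the largest captured index in row $i$. Then
$$C\le\sum_i(j_i+K+1)=Q-D.$$
By Lemma 3(a), $C\le Q$. Equality forces $D=0$ and hence $\|u_g\cdot\xi-\varphi_g\|<\omega_g+\mu$.

Conversely, take the integer $z$ with $\mu\le s-z<\mu+1$. Lemma 3(b,c) with $D=1$ gives a point in Case 3 with $C\ge Q-1$. If $\|u_g\cdot\xi-\varphi_g\|\le\omega_g-\mu$, some integer $z$ satisfies $\mu\le s-z\le2\omega_g-\mu$, and $D=0$ gives $C=Q$. In both applications $|z|<|u_g\cdot\xi|+2\le M^{d+1}$, as required. Statements 1–3 follow.

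It remains to bound the bit lengths. We chose five parameters in succession: $\varepsilon$, $1/R$, $\sigma$, $\lambda$ and $\delta$. Every requirement on a parameter holds for all its sufficiently small positive values. It is also a conjunction of first-order conditions of bounded size, each involving a bounded number of centers and clients. For Lemma 3 these conditions are (5), (6) and the capture of the anchors on $\mathcal K$.

Eliminate the quantifiers from one such condition and substitute the earlier data, which have $O(b)$ bits. We obtain sign conditions on polynomials in the parameter, of bounded degree and with $O(b)$-bit coefficients. Their positive roots are at least $2^{-O(b)}$, by Cauchy's bound, and the truth value is constant below the smallest one. Each parameter can therefore be set to $2^{-C'b}$, with a suitable constant $C'$ for each of the five choices. All other data are given by rational formulas. □

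## 6. Peaks and candidate points

**Theorem 4.** *Let $d\ge2$ and $r\ge1$ be fixed. Suppose that $r=1$ and $p\ge3$, or that $p\ge r+3$. For all large $n$:*

*(a) there is an instance with $n$ unit clients whose optimal set has $\Omega(n^{d(d+1)})$ components;*

*(b) there are a set $X$ and $n$ client locations for which every candidate set has $\Omega(n^{d(d+1)})$ points.*

*For $r=1$ and $p=2$, both statements hold with exponent $d^2-1$.*

**Proof.** First let $r=1$ and $p\in\{2,3\}$, and put $N=\lfloor(M^{d+1}-2)/d\rfloor$. We use $O(M)$ clients and obtain the bound $\Omega(N^q)=\Omega(M^{q(d+1)})$. Extra clients at a point of $X$ bring the number of clients to exactly $n$ without changing $F$.

(a) Take $\mu=1/4$ and the test $(Ne_a,0,1/4)$ for each active coordinate $a$. By Theorem 3, a point $\delta\xi$ with $\xi\in[0,1]^d$ is optimal if $N\xi_a\in\mathbb Z+1/2$ for all active $a$. No point with $N\xi_a\in\mathbb Z$ for some active $a$ is optimal. Hence there are at least $N^q$ components.

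(b) Take $\mu=1/4$ and the two tests $(\pm Ne_a,1/4,1/4)$ for each active $a$. Fix the resulting locations. In Lemma 3 we now have $s=\pm N\xi_a$.

Choose integers $k_a\in[0,N-1]$. In the group of $+Ne_a$, retain only the $d+2$ row clients given by Lemma 3(c) for $(z,D)=(k_a+1,2M)$. In the group of $-Ne_a$, do the same for $(z,D)=(-k_a,2M)$. Assign demands as in the proof of Theorem 3, counting only the retained row clients and using $Q=d+2$. The three cases and (7) remain valid, and $F\ge T$ outside $\delta\Delta$.

At a point of $[0,1]^d$ with $N\xi_a=k_a+1/2$ for all active $a$, every group has $s-z=-1/2$. By Lemma 3(a), no follower captures all retained clients of a group, so $F(\delta\xi)\le T-1$.

On the other hand, $s-z\le2M^{d+1}\le D\Gamma$ throughout $\Delta$. Thus Lemma 3(b) gives $F(\delta\xi)\ge T$ as soon as $s-z\ge1/4$ in one group. Every optimal point therefore satisfies
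$$k_a-\tfrac14<N\xi_a<k_a+\tfrac54\qquad\text{for all active }a.\tag{8}$$

Now multiply all demands by an integer exceeding the number of discarded clients, and restore those clients with unit demands. Optimal points still satisfy (8). The regions (8) with all $k_a$ even are pairwise disjoint, and a candidate set must meet each of them. There are at least $(N/2)^q$ such regions.

For general $r$, start from an instance with $p=3$, taken in (b) before the demands are multiplied. Add $r$ clients of demand $T-1$, each at distance one from a new existing facility. Place these pairs so far away that the old radii are unchanged, and each new ball is disjoint from all other balls. Let $F_r$ be the objective of the enlarged instance against $r$ follower facilities. The point $x$ coincides with at most one new client, so
$$F(x)+(r-1)(T-1)\le F_r(x)\le r\max\{F(x),T-1\}.$$
Thus $\{F_r\le r(T-1)\}=\{F\le T-1\}$, and in (a) the function $F_r$ is constant on this set. Both arguments carry over to $p=r+3$. Further remote facilities increase $p$ without changing the objective. □

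For $d=2$, Theorem 4 shows that no pruning of the candidates in [7] which ignores the demands can lower their worst-case order $n^6$. Even when the demands are known, retaining every peak requires that order.

## 7. The cost of local search

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT with $L$ variables cannot be solved in time $O(2^{cL})$. SETH states that for every $c<1$ there is a $k$ for which $k$-SAT cannot be solved in time $O(2^{cL})$; see [11]. Running times below may include a factor polynomial in the bit length of a coordinate.

**Theorem 5.** *Fix $d\ge2$, $r=1$ and $p\in\{2,3\}$. Put $E=d^2-1$ for $p=2$ and $E=d(d+1)$ for $p=3$. Consider the following tasks for $n$ unit clients:*

- *solving the $(1|X_{p-1}+1)$-centroid subproblem;*
- *computing the optimal value of the $(1|p)$-centroid problem;*
- *deciding whether a given leader solution can be improved by moving one facility.*

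*If one of them can be done in time $O(n^A)$ with $A\ge1$, then $k$-SAT can be solved in time $2^{(A/E+o(1))L}$ for every fixed $k$. Hence SETH excludes every exponent $A<E$, and ETH requires $A\ge c\,d^2$ for an absolute constant $c>0$.*

**Proof.** Take a $k$-CNF formula with $L$ variables and distinct nonempty clauses. We may assume that the all-false assignment does not satisfy it.

Take the smallest primes $\pi$, stopping as soon as $\sum\lfloor\log_2\pi\rfloor\ge L$. There are $O(L/\log L)$ of them. The largest, $\pi_{\max}$, is polynomial in $L$, and their product is $2^{L+o(L)}$. Partition the variables into blocks, giving at most $\lfloor\log_2\pi\rfloor$ variables to the prime $\pi$.

Assign each prime in turn to an active coordinate $a(\pi)$ whose current product of primes is smallest. The final products satisfy $N_a\le2^{L/q+o(L)}$.

An integer vector $(z_a)$, indexed by the active coordinates, encodes a truth assignment: the block of $\pi$ is read from the lowest binary digits of $z_{a(\pi)}\bmod\pi$. By the Chinese remainder theorem, every assignment has a code with $0\le z_a<N_a$.

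Put $\omega=1/(2\pi_{\max}^k)$ and $\mu=\omega/(k+1)$. We use two kinds of tests.

- For each active $a$, take $(N_ae_a,\ 1/2,\ 1/2-\mu)$.
- For a clause, let $S$ be the set of at most $k$ primes whose blocks it meets. For every tuple of residues $(\rho_\pi)_{\pi\in S}$ that falsifies the clause, take $(u,\varphi,\omega)$ with
$$u=\sum_{\pi\in S}\frac{N_{a(\pi)}}{\pi}\,e_{a(\pi)},\qquad\varphi=\sum_{\pi\in S}\frac{\rho_\pi}{\pi}\bmod1.$$

The number of tests is polynomial in $L$. Let $M\ge2$ be the least integer with $M^{d+1}\ge dk\max_aN_a+2$. Since $E=q(d+1)$, Theorem 3 produces an instance with $n=2^{L/E+o(L)}$ unit clients and $O(L)$-bit coordinates, in time $2^{L/E+o(L)}$.

Suppose that the formula is satisfiable. Take a code $z$ of a satisfying assignment with $0\le z_a<N_a$. Put $\xi_a=z_a/N_a$, with zero in an inactive coordinate. The tests of the first kind have $\|N_a\xi_a-1/2\|=1/2$. For a clause test, different tuples of residues give different multiples of $1/\prod_{\pi\in S}\pi$ modulo one. Hence $\|u\cdot\xi-\varphi\|\ge2\omega\ge\omega+\mu$. Statement 3 of Theorem 3 gives $F(\delta\xi)=T-1$.

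Conversely, suppose that $F(x)<T$. Then $x=\delta\xi$ with $\xi\in\Delta$. Statement 2, applied to the tests of the first kind, gives integers $z_a$ with $|N_a\xi_a-z_a|<2\mu$. If the assignment encoded by $z$ falsified a clause, the corresponding test would have
$$\|u\cdot\xi-\varphi\|\le\sum_{\pi\in S}\frac{2\mu}{\pi}\le k\mu=\omega-\mu.$$
This would give $F(x)=T$. So $z$ encodes a satisfying assignment.

Thus $\min F=T-1$ exactly when the formula is satisfiable, which settles the first task. The same argument shows that $F(0)=T$, since $z=0$ encodes the all-false assignment.

For the other tasks, add $T$ unit clients at each point of $X$. A leader solution that omits a point of $X$ loses at least $T$. A solution $X\cup\{x\}$ loses exactly $F(x)$. Therefore some solution loses less than $T$ if and only if the formula is satisfiable. This happens if and only if $X\cup\{0\}$ can be improved by moving one facility. □

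The last step in the proof of Theorem 4 preserves the set of positions below the threshold. So the SETH bound $d(d+1)$ for the subproblem also holds for all fixed $p\ge3$ when $r=1$, and for all fixed $r$ and $p\ge r+3$.

## 8. Conclusions

We have determined the worst-case size of the Helly-type discretization for one leader facility. For fixed $d\ge2$ and $r$, and $p\ge r+3$, both the number of peaks and the size of a smallest candidate set are $\Theta(n^{d(d+1)})$ in the worst case. For $r=1$, two existing facilities are enough for these bounds, and under SETH the same exponent governs the running time. Under that hypothesis, even testing whether a solution with three facilities is a swap local optimum requires this exponent.

Two gaps remain. For one existing facility, the exponent lies between $d^2-1$ and $d^2+d$. For $r\ge2$, we have not determined the extra cost of solving the follower problems. Our instances also use widely separated scales, so they do not exclude much smaller neighborhoods for the uniformly random instances tested in [7].

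## References

[1] Banik A, Bhattacharya BB, Das S, Mukherjee S. The discrete Voronoi game in $\mathbb R^2$. Computational Geometry 2017;63:53–62.

[2] Basu S, Pollack R, Roy M-F. Algorithms in real algebraic geometry. 2nd ed. Berlin: Springer; 2006.

[3] de Berg M, Kisfaludi-Bak S, Mehr M. On one-round discrete Voronoi games. In: Proceedings of ISAAC 2019, LIPIcs, vol. 149. p. 37:1–37:17.

[4] Bochnak J, Coste M, Roy M-F. Real algebraic geometry. Berlin: Springer; 1998.

[5] Cabello S, Díaz-Báñez JM, Langerman S, Seara C, Ventura I. Facility location problems in the plane based on reverse nearest neighbor queries. European Journal of Operational Research 2010;202:99–106.

[6] Chan TM. An optimal randomized algorithm for maximum Tukey depth. In: Proceedings of SODA 2004. p. 430–6.

[7] Davydov I, Kochetov Y, Carrizosa E. A local search heuristic for the $(r|p)$-centroid problem in the plane. Computers and Operations Research 2013, doi:10.1016/j.cor.2013.05.003.

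[8] Drezner Z. Competitive location strategies for two facilities. Regional Science and Urban Economics 1982;12:485–93.

[9] Gajentaan A, Overmars MH. On a class of $O(n^2)$ problems in computational geometry. Computational Geometry 1995;5:165–85.

[10] Hakimi SL. On locating new facilities in a competitive environment. European Journal of Operational Research 1983;12:29–35.

[11] Impagliazzo R, Paturi R. On the complexity of $k$-SAT. Journal of Computer and System Sciences 2001;62:367–75.

[12] Stockmeyer LJ, Meyer AR. Word problems requiring exponential time. In: Proceedings of STOC 1973. p. 1–9.
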